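# A Characterization of Memoryless Almost-Sure Winning in Stochastic Games with Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study turn-based stochastic games in which an ω-regular specification, such as a linear temporal logic (LTL) formula, must hold with probability one. We characterize the specifications for which *memoryless randomized* strategies always suffice by three conditions on words. We decide these conditions in polynomial time from a deterministic parity automaton. Both results extend to strategies that use a given finite automaton as memory, and minimizing that automaton is NP-complete. We also determine the exact memory needed when the strategy must in addition be ε-optimal for a discounted reward. As far as we know, earlier characterizations cover only Muller conditions or pure strategies.

## 1 Introduction

Reinforcement learning algorithms usually search over strategies that map the current state to a distribution over actions. When the task includes a temporal logic specification, this class may contain no correct strategy. The standard remedy is to add the state of a deterministic automaton for the specification to the state of the game. That automaton can be very large, and much of what it remembers may be unnecessary for a strategy that randomizes.

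Wen and Topcu [2016] propose specifications as a systematic source of memory for a learning agent, and they make essential use of randomization. For a deterministic Büchi automaton (DBA), they observe that giving positive probability to every action that stays in the almost-sure winning region is already almost-sure winning. This yields memoryless, correct and ε-optimal strategies in the product game. Two questions remain: how much memory does a specification really require, and what can randomization achieve beyond the Büchi case?

In this paper we answer both questions for all ω-regular specifications, with memory supplied by an automaton that reads the labels. A memory automaton suffices in all stochastic games if and only if it avoids three patterns. Each pattern is a deterministic game in which each player has at most one binary choice. The patterns can be detected in polynomial time (Theorem 1). The proof decomposes the specification recursively and needs randomization only at leaves of Büchi type. In this sense the observation of Wen and Topcu accounts for all the automaton memory that randomization can save. We then identify exactly when ε-optimality can be required as well (Theorem 2).

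**Related work** Chatterjee *et al.* [2004a] showed that memoryless randomized strategies suffice for upward-closed Muller conditions. Horn [2009] determined the randomized memory of every Muller condition. These conditions depend only on the set of letters seen infinitely often, so they cannot express the order of events. Dantam and Mayr [2026] study the gap between one-player and two-player games for randomized strategies.

For *pure* strategies, Kopczyński [2007] proved that memoryless sufficiency is decidable for prefix-independent ω-regular objectives. Bouyer *et al.* [2022; 2023] treated DBA, safety and reachability objectives. Casares and Ohlmann [2024; 2025] settled the general ω-regular case, and Colcombet and Idir [2026] give a formulation on words. Bouyer *et al.* [2021] study pure strategies in stochastic games.

We use several ideas from this literature. Conditions (C1) and (C2) below are the monotony and progress conditions of Bouyer *et al.* [2022; 2023]. Removing one choice at a time goes back to [Gimbert and Zielonka, 2005; Kopczyński, 2007]. Our recursion is in the spirit of [Zielonka, 1998; Casares *et al.*, 2021]. Its odd levels use the safe languages of Abu Radi and Kupferman [2022], ordered and synchronized as in [Casares and Ohlmann, 2024]. The new elements are condition (C3), the proof that it is the only further obstruction for randomized strategies, and the resulting algorithm.

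## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $1$ the empty word. For $L\subseteq\Sigma^\omega$ and $u\in\Sigma^*$, the *residual* is $u^{-1}L=\{z: uz\in L\}$.

A *turn-based labeled stochastic game* is a tuple $G=(S,S_s,S_e,A,T,\ell)$. The states $S$ are partitioned into system states $S_s$ and environment states $S_e$. Each state $s$ has a nonempty action set $A(s)$, and $T(s,a)$ is a distribution over $S$. The labeling is $\ell:S\to\Sigma\cup\{1\}$. As is usual in work on memory, states may be unlabeled, but every cycle must contain a state labeled in $\Sigma$. A run $s_0s_1\cdots$ spells the word $\ell(s_0)\ell(s_1)\cdots$.

Strategies may randomize and use the whole history. By Kuhn's theorem, private random memory adds no power. A system strategy is *almost-sure winning* for $L$ from $s$ if the run spells a word of $L$ with probability one against every environment strategy. The set of states with such a strategy is $W_{as}$.

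**Parity Automata** A *deterministic parity automaton* (DPA) $\mathcal A$ has states $Q$, an initial state $q_0$, and transitions $q\mapsto q\cdot a$ with nonnegative integer priorities. It accepts if the least priority seen infinitely often is even. We write $L_q$ for the language accepted from $q$, and $c(q,x)$ for the least priority on the run of $x\in\Sigma^+$ from $q$.

Two nonempty words have the same *profile* if they give the same $q\cdot x$ and $c(q,x)$ for every $q$. Replacing the factors of an infinite product by words of the same profile preserves acceptance. A word $w$ is *idempotent* if $w$ and $ww$ have the same profile. Every nonempty word has an idempotent power.

We use the following theorem. In products with $\mathcal A$, unlabeled states receive a priority larger than all others.

**Fact 1** [Chatterjee *et al.*, 2004b]. *In a finite turn-based stochastic parity game, each player has a pure memoryless strategy that is optimal from every state.*

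**Memory** A *memory automaton* $M$ is a finite complete deterministic transition system over $\Sigma$ with initial state $m_0$. An *$M$-strategy* chooses its action distribution at $s_t$ as a function of $s_t$ and $m_0\cdot\ell(s_0)\cdots\ell(s_{t-1})$. It is thus a memoryless randomized strategy in $G\times M$. When $M$ has one state, it is memoryless in $G$.

## 3 Problem Formulation

**Assumption 1.** *Games are finite and fully observed by both players.*

**Assumption 2.** *The specification $L$ is given by a DPA $\mathcal A$.*

Every ω-regular language, and hence every LTL formula, has a DPA.

We say that $M$ *suffices* for $L$ if every game has an $M$-strategy that is almost-sure winning from all of $W_{as}$.

We say that $M$ *suffices with rewards* if this strategy can also be chosen ε-optimal, for every reward function on transitions, every discount factor $\gamma\in(0,1)$ and every $\varepsilon>0$. This means that from each $s\in W_{as}$, its worst-case expected discounted reward is within ε of the supremum over all strategies that are almost-sure winning from $s$.

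**Problem 1.** *Given $\mathcal A$ and $M$, decide whether $M$ suffices for $L$, with or without rewards. Given $\mathcal A$, find a smallest such $M$.*

We replace $\mathcal A$ by the reachable part of $\mathcal A\times M$. Each $q\in Q$ then has a memory state $\mu(q)$.

## 4 Main Approach

All proofs are given in the Appendix. We begin with three obstructions. Call $x\in\Sigma^+$ a *loop at $u$* if $u$ and $ux$ have the same memory state and the same residual.

- **(C1)** If $m_0\cdot u=m_0\cdot u'$, then $u^{-1}L$ and $u'^{-1}L$ are comparable by inclusion.
- **(C2)** If $m_0\cdot ux=m_0\cdot u$ and $u^{-1}L\subsetneq(ux)^{-1}L$, then $ux^\omega\in L$.
- **(C3)** There is no word $u$ with loops $x,y,w$ at $u$ such that
$$uw^\omega\in L,\qquad u(xyw^*)^\omega\subseteq L,\qquad ux^\omega\notin L,\qquad u(yw^*)^\omega\cap L=\emptyset .$$

A pure memoryless strategy fails whenever two losing loops $x$ and $y$ win by alternating. Condition (C3) forbids this only when an accepting loop $w$ can be inserted after $y$ without effect. The environment can then stall with $w$, and a randomizing system does not wait for it to stop.

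**Lemma 1.** *If one of (C1)–(C3) fails, then $M$ does not suffice. This is witnessed by a game with deterministic transitions in which each player has at most one state with two actions and all other states have one.*

For the converse we decompose the automaton. Call $q,q'$ *equivalent* if $\mu(q)=\mu(q')$ and $L_q=L_{q'}$. A *block* is a pair $(P,i)$, with $P$ a nonempty set of equivalent states, such that the *word set*
$$D=\{x\in\Sigma^+ : p\cdot x\in P,\ c(p,x)\ge i\}$$
is the same for all $p\in P$. For each equivalence class $K$, the pair $(K,0)$ is a block.

The set $D$ is closed under concatenation and consists of loops. We put $D^1=D\cup\{1\}$. An infinite product of words of $D$ has the same verdict from all states equivalent to those of $P$, so we simply call it accepted or rejected. Adding or removing a prefix in $D$ does not change the verdict.

The *graph* of the block has an edge $p\to p\cdot x$ of priority $c(p,x)$ for each $p\in P$ and $x\in D$. If $D\ne\emptyset$, we *reduce* the block by replacing $P$ with a bottom strongly connected component (SCC) of this graph, and $i$ with the least priority in that SCC. This leaves $D$ unchanged.

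In a reduced block, a closed walk is *inner* if its least priority differs in parity from $i$. Two inner walks with a common vertex combine into an inner walk. The edges on inner walks therefore form disjoint strongly connected subgraphs, which we call *components*. A component $C$ has a least priority $j_C>i$ of the other parity. It contains every edge of priority at least $j_C$ between its vertices.

For $p\in C$ put
$$\Lambda_p=\{1\}\cup\{x\in\Sigma^+:p\cdot x\in C,\ c(p,x)\ge j_C\}\subseteq D^1 .$$
Put $\Lambda_p=\emptyset$ if $p$ is in no component, and let $N=\bigcup_{p\in P}\Lambda_p$. A state $p$ is *maximal* if $\Lambda_p$ is nonempty and is not strictly contained in any $\Lambda_{p'}$ with $p'\in P$.

Splitting an edge of an inner walk in two gives another inner walk. Hence, for $x,z\in D^1$,
$$xz\in\Lambda_p\iff x\in\Lambda_p\ \text{ and }\ z\in\Lambda_{p\cdot x}.\tag{1}$$
So for $x\in\Lambda_p$, the set $\Lambda_{p\cdot x}$ depends only on $\Lambda_p$ and $x$. It follows that the recursive calls below are made on blocks.

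**Algorithm 1** Deciding whether $M$ suffices

```
 1: function Test(P, i)
 2:   if D is empty, return true
 3:   reduce (P, i); compute the components and the sets Λ_p
 4:   if i is even then
 5:     if no component has a closed walk of even least priority,
          return true
 6:     if some component C has Λ_p = N for all p in C,
          return Test(C, j_C) for one such C
 7:     return false
 8:   for each component C that contains a maximal state do
 9:     if the sets Λ_p, p in C, are not totally ordered, return false
10:     if some p in C and x in Λ_p have Λ_p ⊊ Λ_{p·x}
          and x^ω is rejected, return false
11:     for each class K of states of C with equal Λ_p do
12:       if Test(K, j_C) is false, return false
13:   return true
14: Accept iff (C1) and (C2) hold and Test(K, 0) is true
      for every equivalence class K.
```

**Lemma 2.** *If (C3) holds, then* Test *returns true on every block.*

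**Lemma 3.** *Algorithm 1 runs in time polynomial in the sizes of $\mathcal A$ and $M$.*

It remains to turn acceptance into a strategy. We treat one system state $v$ at a time and cut the run into excursions from $v$ back to $v$. The next definitions describe what a winning strategy provides on these excursions and what we need from it.

A *chart* is a finite strongly connected graph in which each vertex $n$ has a nonempty finite set $U(n)\subseteq\Sigma^+$ and exactly one outgoing edge labeled by each word of $U(n)$.

A *plan* consists of a nonempty set $Z\subseteq Q$ of states with a common memory state, and a family $\mathcal U_q$ for each $q\in Z$. Each $\mathcal U_q$ is a finite, possibly empty, union-closed family of nonempty finite subsets of $\Sigma^+$. The words in these subsets are the *outcomes* of $q$, and we require $q\cdot x\in Z$ for each outcome $x$ of $q$. Intuitively, the environment picks a set in $\mathcal U_q$ and chance picks a word from it.

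A chart *follows* the plan if its vertices carry states $q(n)\in Z$ such that $U(n)\in\mathcal U_{q(n)}$, and $q(n')=q(n)\cdot x$ on each edge $n\xrightarrow{x}n'$. The plan is *winning* if, in every such chart, the least of the numbers $c(q(n),x)$ is even.

For nonempty $Y\subseteq Z$, a *$Y$-chart* is a chart in which every $U(n)$ has the form $\bigcup_{q\in Y}U_{n,q}$ with $U_{n,q}\in\mathcal U_q$. It describes play when $q$ is redrawn from $Y$ before each excursion. We say that $Y$ *solves* the plan if:

- all states of $Y$ have the same language $R$, and $R\subseteq L_q$ for all $q\in Z$;
- the uniform random walk on any $Y$-chart, from any vertex, almost surely spells a word of $R$.

**Lemma 4.** *If Algorithm 1 accepts, then every winning plan has a solution.*

The solution we construct is a single state unless the recursion ends at line 5, the Büchi case.

**Lemma 5.** *If every winning plan has a solution, then $M$ suffices for $L$.*

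Together, Lemmas 1–5 give the main result.

**Theorem 1.** *For every ω-regular $L$ and every memory automaton $M$, the following are equivalent.*

1. *$M$ suffices for $L$ in all turn-based stochastic games.*
2. *$M$ suffices for $L$ in the deterministic games described in Lemma 1.*
3. *Conditions (C1)–(C3) hold.*
4. *Algorithm 1 accepts.*

*In particular, whether memoryless randomized strategies suffice for $L$ is decidable in time polynomial in the size of a DPA for $L$.*

**Corollary 1.** *Given a DPA and a number $k$, deciding whether some memory automaton with at most $k$ states suffices is NP-complete.*

With a discounted reward, only the Büchi case survives.

**Theorem 2.** *$M$ suffices with rewards for $L$ if and only if both of the following hold:*

- *$L$ is recognized by a DBA;*
- *any two words with the same memory state and nonempty residuals have the same residual.*

*For a nonempty DBA language, the smallest such $M$ has one state per nonempty residual.*

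## 5 Example

The robot of Wen and Topcu [2016] must satisfy $\Box\Diamond p_1\wedge\Box\Diamond p_2$, and their strategy uses a four-state DBA. This language has a single residual. By Theorem 2, a correct ε-optimal strategy needs no memory.

Next, over $\Sigma=\{a,b,c,d\}$, consider
$$\varphi_1=\Box\Diamond d\ \vee\ \big(\Diamond\Box\neg c\wedge\Box\Diamond(a\wedge\bigcirc a)\big).$$
This is neither a Muller condition nor a DBA language. Pure strategies need memory, because the loops $ba$ and $ab$ win only in combination.

A two-state DPA for $\varphi_1$ remembers whether the last letter was $a$. It gives priority 0 to $d$, 1 to $c$, 2 to an $a$ that follows an $a$, and 3 to everything else. Conditions (C1) and (C2) hold because there is one residual. Test passes through the word sets $\Sigma^+$, $\{a,b,c\}^+$ and $\{a,b\}^+$, and succeeds at line 5. So memoryless randomized strategies suffice for $\varphi_1$ in every game.

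In contrast, the shorter formula
$$\varphi_2=\Box\Diamond(a\wedge\bigcirc a)\ \vee\ \Diamond\Box b$$
violates (C3) for the one-state memory, with $u=1$, $x=ca$, $y=ac$ and $w=b$. It has a two-state DPA, so it needs exactly two memory states, although neither disjunct needs memory on its own.

## 6 Conclusion

We characterized the automata that provide enough memory for randomized strategies to satisfy an ω-regular specification almost surely, and we gave a polynomial-time test. This settles the memoryless case for all ω-regular specifications. We did not treat memory that is updated at random or that reads game states instead of labels. Computing the least number of memory states in those models, when it exceeds one, remains open.

## Appendix: Proofs

### Proof of Lemma 1

In each game below, $v$ is an unlabeled system state, and words are spelled by chains of states with one action. Every nonempty ω-regular language contains an ultimately periodic word, which a finite lasso can spell.

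*Suppose (C1) fails.* Take ultimately periodic words $z\in u^{-1}L\setminus u'^{-1}L$ and $z'\in u'^{-1}L\setminus u^{-1}L$. Let chains spelling $u$ and $u'$ lead to $v$, where the system chooses between $z$ and $z'$. Both starting states are winning. An $M$-strategy uses the same distribution at $v$ after both chains, so it fails from one of them.

*Suppose (C2) fails.* Take an ultimately periodic $z\in(ux)^{-1}L\setminus u^{-1}L$. After $u$, the system chooses at $v$ between a cycle $x$ and an exit $z$. It wins by spelling $uxz$. An $M$-strategy uses the same distribution at every visit to $v$. So it either spells $uz$ with positive probability or spells $ux^\omega$.

*Suppose (C3) fails.* After $u$, the system has two actions at $v$. The first spells $y$ and returns. The second leads to an unlabeled state where the environment chooses to spell $x$ or $w$, and then returns.

The system wins by repeating the second action until $x$ appears, taking the first action once, and starting again. The resulting word either lies in $uw^*(xyw^*)^\omega$ or consists of $u$, finitely many loops and $w^\omega$.

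An $M$-strategy uses the same distribution at every visit. If it never takes the first action, the environment produces $ux^\omega$. Otherwise the environment always chooses $w$, and the word lies almost surely in $uw^*(yw^*)^\omega$. Both cases are losing. ∎

### Proof of Lemma 2

Fix a reduced block. By (1), if $xzx'\in N$ with $x,z,x'\in D^1$, then $z\in N$. We record three further facts.

**(F1)** *Suppose a product $x_1x_2\cdots$ of words of $D$ is rejected and $i$ is even, or is accepted and $i$ is odd. Then $x_n\cdots x_{n'}\in N$ for all large $n$ and all $n'\ge n$.*

Indeed, consider its walk in the graph of the block. Every sufficiently late segment extends to a closed walk whose least priority is the least one seen infinitely often. That closed walk is inner.

**(F2)** *Let $x,y,w\in D$, where $w$ is idempotent, $w^\omega$ is accepted, and $y$ ends with $w$. If $x^\omega$ and $y^\omega$ are rejected, so is $(xy)^\omega$.*

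This follows from (C3), since every $yw^j$ has the profile of $y$.

**(F3)** *If $p$ is maximal, there is a nonempty $e\in\Lambda_p$ with $p\cdot e=p$ and the following property. For every $r\in P$ with $e\in\Lambda_r$, we have $\Lambda_{r\cdot e}=\Lambda_p$, and $c(r,e)$ is the least priority of the component of $r$.*

To prove this, let $E=\{e\in\Lambda_p:p\cdot e=p\}$ and $X(e)=\{r\in P:e\in\Lambda_r\}$. Every $z\in\Lambda_p$ extends to some $zz'\in E$ with $z'\in D^1$. Choose $e\in E$ with $|X(e)|$ least. By (1), appending a word of $E$ cannot enlarge $X(e)$, so it leaves $X(e)$ unchanged.

If $r\in X(e)$ and $z\in\Lambda_p\setminus\Lambda_{r\cdot e}$, then $r\notin X(ezz')$, which is impossible. So $\Lambda_{r\cdot e}\supseteq\Lambda_p$, and equality holds because $p$ is maximal. The same argument applies to every extension of $e$ by a word of $E$.

Now take each $r\in X(e)$ in turn. Choose $z\in\Lambda_{r\cdot e}=\Lambda_p$ whose run from $r\cdot e$ sees the least priority of that component, and replace $e$ by $ezz'$. This proves (F3).

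Since $i$ increases in each recursive call, it is enough to show that lines 7, 9 and 10 never return false.

*Even $i$.* Suppose line 5 does not apply. Then some component has a closed walk of even least priority at a state $p_0$. Let $w$ be an idempotent power of its label, so that $w\in\Lambda_{p_0}$ and $w^\omega$ is accepted.

Choose a maximal $p$ with $\Lambda_p\supseteq\Lambda_{p_0}$, and take $e$ from (F3). Choose $t\in D^1$ with $wt\in\Lambda_p$ and $p\cdot wt=p$. Put $k=tew$. For $z\in D^1$ we claim that
$$(kz)^\omega\text{ is rejected}\ \Rightarrow\ kzk\in N\ \Rightarrow\ wzte\in\Lambda_p\ \Rightarrow\ (kz)^\omega\text{ is rejected}.\tag{2}$$

The first implication is (F1). For the second, the factor $e\,wzte$ of $kzk$ lies in some $\Lambda_r$, so $wzte\in\Lambda_{r\cdot e}=\Lambda_p$. For the third, run $(wzte)^\omega$ from $p$. By (F3), each round ends in a state whose set is again $\Lambda_p$, and each round sees the odd least priority of the component. So the run stays in the component and rejects. Finally, $(kz)^\omega=te(wzte)^\omega$.

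Let $N'$ be the set of $z\in D^1$ satisfying the equivalent conditions in (2). Then $N'\subseteq N$. Also $1\in N'$, so $k^\omega$ is rejected. We show three properties of $N'$.

- *If $b\in D$ and $b^\omega$ is rejected, then $b\in N'$.* Apply (F2) with $x=b$ and $y=k$.
- *$N'$ is closed under concatenation.* For $z,z'\in N'$, apply (F2) with $x=kz$ and $y=z'k$. Then $(kzz'k)^\omega$ is rejected, so $kzz'k\in N$ by (F1).
- *$N\subseteq N'$.* Let $z\in N$. There is $z'\in D^1$ such that $zz'$ labels an inner closed walk. By the first property $zz'\in N'$, so $(z'kz)^\omega$ is rejected. The first property then gives $kz'kzk\in N$. Hence $kzk\in N$.

Thus $N=N'$ is closed under concatenation. By (1) and (2), $N\subseteq\Lambda_{p\cdot w}$, so these sets are equal. Every state in the component of $p\cdot w$ has the form $p\cdot wz$ with $z\in N$. Its set is $\{z'\in D^1:zz'\in N\}=N$. So line 6 applies.

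*Odd $i$.* Let $C$ contain a maximal state $p$, and take $e$ from (F3).

We first claim: *if $r,r'\in C$ and $\Lambda_{r'}\not\subseteq\Lambda_r$, then some nonempty $y\in\Lambda_{r'}$ has $r'\cdot y=r$, $c(r',y)=j_C$ and $yy\notin N$.*

Take $z\in\Lambda_{r'}\setminus\Lambda_r$ and put $y=zz_1ez_2$. Here $z_1$ leads within $C$ from $r'\cdot z$ to $p$, and $z_2$ leads within $C$ from $p$ to $r$. Suppose $yy\in\Lambda_s$ for some $s$. Then (F3) and (1) give $\Lambda_{s\cdot y}=\Lambda_r$. So $y\in\Lambda_r$ and hence $z\in\Lambda_r$, a contradiction. This proves the claim.

Keep such $r,r',y$, and let $x\in\Lambda_r$ be any word with $r\cdot x=r'$. We show that $x^\omega$ is accepted. The closed walk $xy$ has even least priority $j_C$. Let $w$ be an idempotent power of $xy$. Then $w^\omega$ and $(x\,yw)^\omega$ are accepted. The word $(yw)^\omega$ contains $yy$ infinitely often, so it is rejected by (F1). By (F2), applied to $x$, $yw$ and $w$, the word $x^\omega$ is accepted.

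This shows that line 10 does not return false. If $\Lambda_r$ and $\Lambda_{r'}$ were incomparable, the claim with $r$ and $r'$ exchanged would give such an $x$ with $xx\notin N$. Then $x^\omega$ would be rejected by (F1). So line 9 does not return false either. ∎

### Proof of Lemma 3

Sibling calls have disjoint state sets, and $i$ increases along the recursion. So there are polynomially many calls.

The triples (source, target, priority) that occur in a block graph are found by reachability in $\mathcal A$, tracking the least priority. For each $j$ of the other parity than $i$, take the SCCs of the edges of priority at least $j$ that contain an edge of priority $j$. The maximal such subgraphs are the components.

Each $\Lambda_p$ is recognized by a deterministic finite automaton with at most $|Q|+1$ states. So inclusions between these sets are decidable in polynomial time. This also covers line 6, since $\Lambda_p=N$ means that $\Lambda_p$ contains every $\Lambda_{p'}$. Inclusion between the languages $L_q$ is a standard polynomial-time test, which decides (C1).

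If $x$ violates line 10, then by (1) so does each of its powers, and an idempotent power fixes a state of $P$. So a violation exists exactly when there are $p,p'\in C$, $r\in P$ and $x\in\Sigma^+$ with
$$\Lambda_p\subsetneq\Lambda_{p'},\quad p\cdot x=p',\quad c(p,x)\ge j_C,\quad r\cdot x=r,\quad c(r,x)\text{ odd}.$$
Likewise, (C2) fails exactly when there are $q,q'$ and $x$ with
$$\mu(q)=\mu(q'),\quad L_q\subsetneq L_{q'},\quad q\cdot x=q'=q'\cdot x,\quad c(q',x)\text{ odd}.$$
Both are reachability questions in $\mathcal A\times\mathcal A$ with priorities tracked. ∎

### Proof of Lemma 4

*Restricting a plan.* Consider a winning plan. By (C1), there is a least language $R$ among the $L_q$ with $q\in Z$. Let $Z'\subseteq Z$ be a nonempty set of states with language $R$. Suppose the outcomes of states in $Z'$ are divided into *progress* words and *neutral* words so that:

- (a) $q\cdot x\in Z'$ for each neutral outcome $x$ of each $q\in Z'$;
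- (b) every infinite product of these outcomes with infinitely many progress factors lies in $R$.

Keep only the states in $Z'$ and the sets consisting of neutral words. The result is again a winning plan, and any solution $Y$ of it solves the original plan. Indeed, if a $Y$-chart has a progress edge, the random walk takes that edge infinitely often almost surely, and (b) applies. Otherwise the chart is a $Y$-chart of the restricted plan.

To verify (b), we cut the product after its progress factors and apply Ramsey's theorem to these cuts. The product becomes $x_0x_1x_2\cdots$, where each $x_n$ is a product of outcomes ending in a progress word, and $x_1,x_2,\ldots$ have the same profile.

*First restriction.* Let $Z'$ consist of all $q\in Z$ with $L_q=R$. Their outcomes preserve the memory state and satisfy $x^{-1}R\supseteq R$. Call $x$ a progress word if this inclusion is strict. Then (a) holds.

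Taking residuals is monotone, so $x_1^{-1}R\supsetneq R$. By (C2), $x_1^\omega\in R$. Hence $x_1x_2\cdots\in R\subseteq x_0^{-1}R$, which is (b). The neutral words belong to the word set of $(K,0)$, where $K$ is the equivalence class containing $Z'$. It remains to prove the following.

**Claim.** *If* Test$(P,i)$ *returns true, then every winning plan whose states are equivalent to those of $P$, and whose outcomes lie in $D$, has a solution.*

We use induction on the recursion. If some $\mathcal U_q$ is empty, then $Y=\{q\}$ is a solution, because no $Y$-chart exists. This covers $D=\emptyset$. Assume now that all families are nonempty and that the block is reduced.

*Line 5.* We show that $Y=Z$ is a solution. Suppose the walk on some $Z$-chart is rejected with positive probability. Take the product of this chart with the action of $D$ on $P$. The product has a bottom SCC $\Gamma$ whose least priority, read in $P$, is odd. This $\Gamma$ is itself a $Z$-chart. A closed walk through all its edges projects to an inner walk, so all its edges project into one component $C$.

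Form a graph on pairs $(n,q)\in\Gamma\times Z$. From $(n,q)$, follow the words of $U_{n,q}$ in both coordinates. A bottom SCC of this graph is a chart that follows the plan. So a closed walk through all its edges has a label $w$ with $w^\omega$ accepted. But $w$ also labels a closed walk in $C$, which must then have even least priority. This contradicts line 5.

*Line 6.* Take $Z'=Z$, and let the progress words be the outcomes outside $N$. Condition (a) is trivial. Condition (b) is (F1), whose proof does not use (C3). The neutral words lie in $N\setminus\{1\}$, which is the word set of $(C,j_C)$. The induction hypothesis applies to the restricted plan.

*Odd $i$.* Let $U_q\in\mathcal U_q$ be the set of all outcomes of $q$. Form the graph on $Z\times P$ with edges $(q,r)\to(q\cdot x,r\cdot x)$ for $x\in U_q$. A bottom SCC is a chart that follows the plan. A closed walk through all its edges therefore has a label $w$ with $w^\omega$ accepted, so its projection to $P$ is inner.

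Fix $(q,r)$ in this SCC. All labels of paths from $(q,r)$ lie in $\Lambda_r$, and these labels depend only on $q$. Choose a maximal $p$ with $\Lambda_p\supseteq\Lambda_r$, and let $C$ be its component. Then every path from $(q,p)$ projects into $C$. Let $\mathcal R$ be the set of pairs reachable from $(q,p)$.

By line 9, there is a least set $\Lambda$ among the $\Lambda_{r'}$ with $(q',r')\in\mathcal R$. Let $K$ be the set of states of $C$ with this set, and put
$$Z'=\{q':(q',r')\in\mathcal R\text{ for some }r'\in K\}.$$
Write $x\backslash\Lambda=\{z\in D^1:xz\in\Lambda\}$. If $(q',r')\in\mathcal R$ with $r'\in K$ and $x$ is an outcome of $q'$, then $x\in\Lambda$ and
$$x\backslash\Lambda=\Lambda_{r'\cdot x}\supseteq\Lambda .$$
Call $x$ a progress word if this inclusion is strict. For a neutral word we have $r'\cdot x\in K$. So (a) holds, and the neutral words lie in the word set of $(K,j_C)$.

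For (b), monotonicity gives $x_1\backslash\Lambda\supsetneq\Lambda$. In particular $x_1\in\Lambda$. By line 10, $x_1^\omega$ is accepted, and hence so is $x_0x_1x_2\cdots$. The induction hypothesis for $(K,j_C)$ completes the proof. ∎

### Proof of Lemma 5

To *freeze* a system state $v$ with a distribution $\nu$, replace its actions by one action with transition distribution $\sum_a\nu(a)T(v,a)$.

Let $H$ be $G\times M$ with some states frozen. Let $\mathrm{Win}(H)$ be the set of pairs $(h,q)$ such that $\mu(q)$ is the memory component of $h$ and the system wins $L_q$ almost surely from $h$.

We show that any system state $v$ can be frozen without shrinking $\mathrm{Win}(H)$. Freezing all system states in turn then defines an $M$-strategy that wins from every $s\in W_{as}$, because $((s,m_0),q_0)$ is winning at the start.

By Fact 1, there is a pure memoryless strategy $\sigma$ in $H\times\mathcal A$ that wins almost surely from all of $\mathrm{Win}(H)$. Play under $\sigma$ never leaves this set. Let $Z=\{q:(v,q)\in\mathrm{Win}(H)\}$. If $Z$ is empty, such play never visits $v$, and any $\nu$ will do.

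*The plan.* Suppose $Z\neq\emptyset$, and fix one representative word for each profile. For $q\in Z$, let $\sigma_q$ follow $\sigma$ from $(v,q)$ until the next visit to $v$. Put $U\in\mathcal U_q$ if some environment strategy makes this excursion return almost surely, with $U$ the set of representatives of the labels that have positive probability.

Excursion labels are nonempty, and every outcome $x$ of $q$ has $q\cdot x\in Z$. The families are closed under union because the environment can toss a coin between two strategies. So this is a plan.

The plan is winning. Given a chart that follows it, let the environment track the chart and use at vertex $n$ a strategy that realizes $U(n)$. Against $\sigma$, every edge is taken infinitely often almost surely. Since $\sigma$ wins, the least $c(q(n),x)$ is even.

*The new strategy.* Let $Y$ be a solution, with language $R$. Define $\sigma'$ to follow $\sigma$ using a *virtual* automaton state. This state starts at the true one, is updated by the labels, and is redrawn uniformly from $Y$ at every visit to $v$.

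The action at $v$ then always has the same distribution $\nu$. The system can implement $\sigma'$ after $v$ is frozen with $\nu$. It draws the virtual state after the move, from its conditional distribution given the successor of $v$.

Start $\sigma'$ from a pair in $\mathrm{Win}(H)$, and let the environment see the virtual state as well. The environment then faces a finite Markov decision process on triples $(h,q,r)$, where $q$ is the virtual state and $r$ is the true automaton state. At $v$, before the draw, its state is just $(v,r)$. Throughout the play,
$$(h,q)\in\mathrm{Win}(H)\quad\text{and}\quad L_q\subseteq L_r.$$
Ordinary steps preserve both properties. On arrival at $v$ we have $q\in Z$, so $R\subseteq L_q\subseteq L_r$, and the redraw preserves them too.

Suppose $\sigma'$ is not almost-sure winning. By Fact 1, some pure memoryless environment strategy yields a reachable bottom SCC $B$ in which the least priority of the true run is odd.

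If $B$ avoids $v$, then from a triple $(h,q,r)\in B$ the system follows $\sigma$ forever. The word lies almost surely in $L_q\subseteq L_r$, a contradiction.

Otherwise, take the states $r$ with $(v,r)\in B$ as vertices. Add an edge $r\to r\cdot x$ for each representative $x$ of a possible excursion label from $(v,r)$. Each $q\in Y$ is drawn with positive probability, and each excursion in $B$ returns almost surely. So this graph is a $Y$-chart. Its least $c(r,x)$ is the least priority of $B$, which is odd. Its random walk from $r$ is therefore almost surely outside $L_r\supseteq R$. This contradicts the choice of $Y$. ∎

### Proof of Corollary 1

The given DPA suffices as memory by Fact 1, so we may assume that $k$ is smaller than its size. Guessing $M$ and running Algorithm 1 places the problem in NP.

For hardness, let $L$ be a safety language. Then a word is in $L$ whenever infinitely many of its prefixes have nonempty residuals. Under the premise of (C2), or in the pattern of (C3), the residuals $(ux^n)^{-1}L$ are nonempty for all $n\ge1$, so $ux^\omega\in L$. Both conditions therefore hold, and $M$ suffices exactly when (C1) holds.

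Bouyer *et al.* [2023] call (C1) $M$-strong-monotony. They prove that, for a safety objective given by a deterministic automaton, deciding whether some $M$ with at most $k$ states has this property is NP-complete. ∎

### Proof of Theorem 2

*Necessity.* Suppose $u$ and $u'$ have the same memory state and distinct nonempty residuals. By Lemma 1 we may assume $u^{-1}L\subsetneq u'^{-1}L$. Use the first game of Lemma 1 with ultimately periodic $z\in u^{-1}L$ and $z'\in u'^{-1}L\setminus u^{-1}L$. Pay reward 1 for choosing $z'$ and 0 elsewhere. An $M$-strategy that wins after $u$ never chooses $z'$. It thus loses $\gamma^{|u'|}$ from the start of $u'$.

Suppose next that $L$ has no DBA. By Landweber [1969], a DPA with all states reachable recognizes a DBA language unless it has a state $q$ and words $w,y$ such that $q\cdot w=q\cdot y=q$, $c(q,w)$ is even, and $c(q,y)$ is odd and smaller than $c(q,w)$.

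Take such $q,w,y$, and let $u$ lead to $q$. After $u$, let the system choose at $v$ between cycles $w$ and $y$, with reward 1 for choosing $y$ and 0 elsewhere. An $M$-strategy uses the same distribution at every visit, so it wins only if it never chooses $y$. Choosing $y$ once and then $w$ forever also wins, and earns $\gamma^{|u|}$.

*Sufficiency.* Let $R_m$ be the unique nonempty residual at memory state $m$, where one exists. Call $(s,m)$ *viable* if the system wins $R_m$ almost surely from $s$. At a viable pair, $\ell(s)^{-1}R_m$ is nonempty, so it equals $R_{m\cdot\ell(s)}$. Call an action *safe* if all its successors in $G\times M$ are viable.

All actions at viable environment states are safe, and each viable system state has a safe action. Almost-sure winning strategies use only safe actions on the histories they can reach.

The discounted game restricted to viable states and safe actions has a pure memoryless optimal strategy [Filar and Vrieze, 1996]. Mix it, with weight $\eta>0$, with the uniform distribution on safe actions. If rewards range over an interval of length $\Delta$, this loses at most $\eta\Delta/(1-\gamma)^2$. For small $\eta$ the mixture is an ε-optimal $M$-strategy.

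Now take the product of $G\times M$ with a DBA for $L$. At every state the mixture can reach from $W_{as}$, the safe actions are exactly those that stay in the almost-sure winning region of this Büchi game. A memoryless strategy that gives positive probability to exactly those actions is almost-sure winning [Wen and Topcu, 2016, Lemma 1].

Finally, the condition on $M$ forces a separate state for each nonempty residual. The automaton of nonempty residuals attains this number, with transitions to the empty residual redirected arbitrarily. ∎
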